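\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jhat}{\widehat{J}_n}
\newcommand{\Lstep}{L_{\mathrm{step}}}

\title{One Random Parameter Suffices: A Short Proof of the PAC Bounds for Single-Agent and Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for large language models can train one agent on a whole task (SARL) or several agents on its parts (MARL). Su and Wu bound the PAC sample complexity of both designs, using covering numbers and separate arguments for dependent and independent subtasks. We derive all four of their sample complexity theorems from one elementary inequality, obtained by evaluating the estimation error at a uniformly random parameter. The proof needs no net, union bound, relative entropy, quoted concentration theorem, or induction over agents. It gives explicit constants and lowers the factor $K^2$ for $K$ dependent subtasks to $2+\log K$. For independent subtasks it gives the claimed bound with no dependence on $K$, repairing a step in the original argument. We also show that the meaning of independence used in that argument is needed for the bound to hold.
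\end{abstract}

\section{Introduction}

A large language model (LLM) trained by reinforcement learning receives a prompt, writes a response, and collects a reward. In Single-Agent Reinforcement Learning (SARL), one policy writes the whole response. In Multi-Agent Reinforcement Learning (MARL), $K$ policies write consecutive segments. \citet{su2026} ask how many prompts each design needs before an empirical maximizer is $\eps$-optimal with probability $1-\delta$. Their main result consists of three bounds (Theorems 4.1--4.3 there):
\begin{align}
\text{SARL:}\quad & \mathcal{O}\Big(\eps^{-2}\big[d\log(\gamma/\eps)+\log(1/\delta)\big]\Big), \label{eq:sw1}\\
\text{MARL, dependent subtasks:}\quad & \mathcal{O}\Big(K^2\eps^{-2}\big[\textstyle\sum_i d_i\log(\gamma_i/\eps)+\log(K/\delta)\big]\Big), \label{eq:sw2}\\
\text{MARL, independent subtasks:}\quad & \mathcal{O}\Big(\eps^{-2}\big[\tilde d\log(\gamma/\eps)+\log(1/\delta)\big]\Big). \label{eq:sw3}
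\end{align}
Here $d_i$ is the dimension of agent $i$, and $\gamma_i$ is the product of its horizon, Lipschitz constant and parameter radius. Further, $\tilde d=\max_i d_i$ and $\gamma=\max_i\gamma_i$, and $d=d_1$ for a single agent. A fourth theorem extends \eqref{eq:sw3} to misaligned rewards.

\paragraph{Existing Gap.}
The original proofs cover the parameter sets, transfer the covers to value functions, combine them across agents, and apply Hoeffding's inequality with union bounds. The dependent case then adds an induction over the agents. Each of the two multi-agent arguments also contains a step that fails as written (Appendix~\ref{app:steps}). This raises the question: \textbf{is there one short argument behind all of these bounds?}

\paragraph{Challenges.}
\emph{First}, the learned parameter depends on the data and ranges over an arbitrary compact set, which is the usual reason to build a net. \emph{Second}, \eqref{eq:sw3} does not contain $K$. A union bound over agents would cost $\log K$, and the agents' errors need not be independent, since they share the same prompts.

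\paragraph{Contribution.}
We handle both difficulties by averaging the same exponential, first over parameters and then over agents.

$\bullet$ We prove one inequality (Lemma~\ref{lem:main}) that replaces the covering argument. Besides a ratio of volumes of balls, it uses only Lipschitz continuity and $e^t\le 1+t+t^2$ for $|t|\le1$.

$\bullet$ We deduce each of the four theorems in a few lines (Theorems~\ref{thm:sarl}--\ref{thm:align}). The single-agent and dependent cases become the same statement, and the factor $K^2$ disappears.

$\bullet$ We state the hypothesis that the original proof of \eqref{eq:sw3} builds into its notation, and we show that the bound is false without it (Proposition~\ref{prop:needed}).

\smallskip\noindent
Appendices~\ref{app:lemmas} and~\ref{app:proofs} contain the entire proof of the four theorems.

\section{Related Work}

\paragraph{Agentic LLM Systems.}
The model and the bounds \eqref{eq:sw1}--\eqref{eq:sw3} are those of \citet{su2026}. They interpret the factor $K^2$ as error propagation between agents, and \citet{anchan2026} report this interpretation. Theorem~\ref{thm:dep} shows that the factor is avoidable. \citet{le2026} study the related question of how a dependence graph among agents affects the sample complexity of policy gradient methods.

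\paragraph{Theoretical Analysis of Lipschitz Classes.}
The standard proof of a bound like \eqref{eq:sw1} combines a net, an estimate of its size, Hoeffding's inequality and a union bound \citep[see, e.g.,][]{shalev2009}. Applied agent by agent, it gives \eqref{eq:sw3} only with $\log(K/\delta)$ in place of $\log(1/\delta)$.

Averaging an exponential moment over a random parameter is the basic idea of PAC-Bayes analysis \citep{mcallester1999,catoni2007}. The closest arguments to ours are those of \citet[Example~4.7]{alquier2024} and \citet{lee2024}, who use uniform priors for Lipschitz losses on convex sets. They work through relative entropy and the Donsker--Varadhan formula. We instead restrict the integral to a small neighbourhood, as \citet{blum1999} do for portfolios. The fractional covers of \citet{alon2021} likewise replace a union bound by an average.

The other ingredients are also classical. Lemma~\ref{lem:swap} is a hybrid argument in the style of the simulation lemma \citep{kearns2002}, and \citet{su2026} use the same estimate up to a factor of two. The extension formula in Lemma~\ref{lem:main} is due to \citet{mcshane1934}. Bounds on task-averaged error that do not grow with the number of tasks go back to \citet{baxter2000}, where each task has its own independent sample. Our contribution is to reduce the proofs of the four theorems to a single short combination of these ideas.

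\section{Preliminaries and Problem Formulation}

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, and logarithms are natural. In \eqref{eq:sw1}--\eqref{eq:sw3}, each logarithm that multiplies a dimension is read, as usual, as $\max\{1,\log(\cdot)\}$. Otherwise the bounds could be negative. The convention has no effect once $\eps\le\min_i\gamma_i/e$.

\subsection{SARL and MARL Formulation}

A prompt $x$ is drawn from a distribution $\mathbb{D}$. Agents $1,\dots,K$ then write the segments $y^{(1)},\dots,y^{(K)}$ of a response $y$, in this order, over a finite vocabulary. Agent $i$ draws each token from $\pi_{\theta_i}(\cdot\mid s)$, where the state $s$ consists of the prompt and the history so far. The joint parameter is $\theta\in\Theta=\Theta_1\times\dots\times\Theta_K$. SARL is the case $K=1$.

\paragraph{Empirical optimization.}
For a reward $R(x,y)$ and i.i.d.\ prompts $x_1,\dots,x_n$, put
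\begin{equation}\label{eq:values}
f_\theta(x)=\E_{y\sim\pi_\theta(\cdot\mid x)}R(x,y),\qquad
J(\theta)=\E_{x\sim\mathbb{D}}f_\theta(x),\qquad
\Jhat(\theta)=\frac1n\sum_{j=1}^n f_\theta(x_j).
\end{equation}
This $\Jhat$ is the empirical objective defined in the proofs of \citet{su2026}. Their main text writes it as $\frac1n\sum_jR(x_j,y_j)$, leaving the dependence on the policy implicit.

\paragraph{Task decomposition.}
For \emph{dependent subtasks}, the reward is $\frac1K\sum_i r_i(x,y^{(i)},y^{(<i)})$. For \emph{independent subtasks}, it is $\frac1K\sum_i r_i(x,y^{(i)})$, and the expected reward of each agent is determined by its own parameter:
\begin{equation}\label{eq:indep}
\E_{y\sim\pi_\theta(\cdot\mid x)}\,r_i(x,y^{(i)})=f_{i,\theta_i}(x).
\end{equation}
This holds, for instance, if each agent reads only the prompt and its own tokens. The original proof of \eqref{eq:sw3} opens by writing the value as $\frac1K\sum_i f_{i,\theta_i}(x)$, so it assumes \eqref{eq:indep} as well.

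\subsection{Sample Complexity under the PAC Framework}

\begin{definition}[PAC Learnability]\label{def:pac}
The \emph{regret} of $\theta$ is $\sup_\Theta J-J(\theta)$. The system is PAC-learnable with sample complexity $N(\eps,\delta)$ if, whenever $n\ge N(\eps,\delta)$, with probability at least $1-\delta$ every maximizer $\hat\theta$ of $\Jhat$ over $\Theta$ has regret at most $\eps$.
\end{definition}

We use the four assumptions of \citet{su2026}. Policies and rewards are measurable in $x$.

\begin{assumption}[Bounded Reward]\label{as:first}
The rewards $R$ and $r_i$ take values in $[0,1]$.
\end{assumption}

\begin{assumption}[Compact Parameter Sets]
Each $\Theta_i\subset\R^{d_i}$ is compact and lies in the Euclidean ball of radius $B_i$ about the origin.
\end{assumption}

\begin{assumption}[Lipschitz Parameterization]\label{as:lip}
For every agent $i$, state $s$ and $\theta_i,\theta_i'\in\Theta_i$,
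\[
\|\pi_{\theta_i}(\cdot\mid s)-\pi_{\theta_i'}(\cdot\mid s)\|_1\le \Lstep\|\theta_i-\theta_i'\|_2 ,\qquad\text{where } \Lstep>0.
\]
\end{assumption}

\begin{assumption}[Finite Horizon]\label{as:last}
Agent $i$ writes at most $T_i$ tokens, where $T_i\ge1$.
\end{assumption}

We set $L_i=T_i\Lstep$ and $\gamma_i=L_iB_i$. Regret never exceeds $1$, so we take $\eps,\delta\in(0,1)$.

\section{Main Results}

We first give the three basic bounds, then treat misaligned rewards, and finally examine condition \eqref{eq:indep}. The proofs are in the appendices.

\subsection{Sample Complexity Bounds for SARL and MARL}

\begin{theorem}[SARL]\label{thm:sarl}
Under Assumptions~\ref{as:first}--\ref{as:last}, a single agent is PAC-learnable with
\[
N(\eps,\delta)=\frac{16}{\eps^2}\left[d\log\Big(1+\frac{2\gamma}{\eps}\Big)+\log\frac1\delta\right].
\]
\end{theorem}

\begin{theorem}[MARL: Dependent Subtasks]\label{thm:dep}
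Under Assumptions~\ref{as:first}--\ref{as:last}, a system of $K$ agents with any reward, and in particular with dependent subtasks, is PAC-learnable with
\[
N(\eps,\delta)=\frac{16}{\eps^2}\left[\sum_{i=1}^K d_i\log\Big(1+\frac{2K\gamma_i}{\eps}\Big)+\log\frac1\delta\right].
\]
\end{theorem}

\begin{theorem}[MARL: Independent Subtasks]\label{thm:indep}
Under Assumptions~\ref{as:first}--\ref{as:last}, a system of $K$ agents with independent subtasks, as in \eqref{eq:indep}, is PAC-learnable with
\[
N(\eps,\delta)=\frac{16}{\eps^2}\left[\tilde d\log\Big(1+\frac{2\gamma}{\eps}\Big)+\log\frac1\delta\right].
\]
\end{theorem}

For $t>0$ we have $\log(1+2Kt)\le\log K+\log(1+2t)\le(2+\log K)\max\{1,\log t\}$. The three theorems therefore imply \eqref{eq:sw1}--\eqref{eq:sw3}, with $2+\log K$ in place of $K^2$ in \eqref{eq:sw2}.

The reason behind them is brief. If the learned parameter has large regret, the sample overrates it, and so also overrates every parameter nearby. A uniformly random parameter lands nearby with a probability given by a ratio of volumes. But it was chosen without looking at the sample, so it is exponentially unlikely to be overrated. We express this as a bound on an exponential moment, which survives averaging over agents by convexity.

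\subsection{Cost of Task Misalignment}

\begin{theorem}[MARL: Imperfect Alignment]\label{thm:align}
Under Assumptions~\ref{as:first}--\ref{as:last}, let $\overline R$ be a reward with independent subtasks, and suppose $\alpha=\sup_{x,y}|\overline R(x,y)-R(x,y)|<\eps/2$. If
\[
n\ge\frac{16}{(\eps-2\alpha)^2}\left[\tilde d\log\Big(1+\frac{2\gamma}{\eps-2\alpha}\Big)+\log\frac1\delta\right],
\]
then with probability at least $1-\delta$ every empirical maximizer for $\overline R$ has regret at most $\eps$ for $R$.
\end{theorem}

This implies the fourth theorem of \citet{su2026}, which has an additional factor $K$ inside the first logarithm.

\subsection{The Meaning of Independence}

Agents that read earlier segments can pass information along even when each reward $r_i$ looks at one segment only. For this reason \eqref{eq:indep} cannot simply be omitted from any proof of \eqref{eq:sw3}.

\begin{proposition}\label{prop:needed}
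For every $K$ divisible by $4$ there is a system satisfying Assumptions~\ref{as:first}--\ref{as:last}, with reward $\frac1K\sum_i r_i(x,y^{(i)})$, $\tilde d=1$ and $\gamma=2$, for which any learner needs more than $K/4$ prompts to guarantee $\eps=\delta=1/20$ for all $\mathbb{D}$.
\end{proposition}

Such systems are still covered by Theorem~\ref{thm:dep}.

\section{Concluding Discussion}

One exponential moment accounts for all four bounds. For dependent subtasks the random parameter must land near all agents' parameters at once, so the volume ratios multiply and the dimensions add. For independent subtasks the volume ratios are averaged, so the largest one is an upper bound.

\paragraph{Limitations and Future Work.}
As in the original proofs, the objective \eqref{eq:values} uses the exact expected reward on each sampled prompt. We do not count the rollouts or computation needed to optimize it. The four theorems are upper bounds, so their ratios alone do not show that one design needs fewer samples than another. We have not determined whether the factor $K$ inside the logarithm in Theorem~\ref{thm:dep} is necessary.

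\appendix

\section{The Basic Inequality}\label{app:lemmas}

This appendix proves the two lemmas we need. Write $\rho(\theta,\theta')=\sum_{i=1}^K L_i\|\theta_i-\theta_i'\|_2$.

\subsection{From Tokens to Values}

\begin{lemma}[Value Lipschitzness]\label{lem:swap}
For any reward with values in $[0,1]$, any prompt $x$ and any $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:lip}
|f_\theta(x)-f_{\theta'}(x)|\le\tfrac12\rho(\theta,\theta').
\end{equation}
\end{lemma}

\begin{proof}
Switch from $\theta$ to $\theta'$ one token position at a time. A switch at a position of agent $i$ changes neither the probability of reaching that position in state $s$, nor the expected final reward $q(s,a)\in[0,1]$ once token $a$ is written there. By Assumption~\ref{as:lip}, it changes the value by at most
\[
\max_s\Big|\sum_a\big(\pi_{\theta_i}(a\mid s)-\pi_{\theta'_i}(a\mid s)\big)\big(q(s,a)-\tfrac12\big)\Big|
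\le\tfrac12\Lstep\|\theta_i-\theta_i'\|_2 .
\]
Sum over the $T_i$ positions of each agent.
\end{proof}

\subsection{The Error at a Random Parameter}

Fix $\theta^*\in\Theta$ independently of the sample. The amount by which the sample overrates $\theta$ relative to $\theta^*$, and its maximum, are
\[
Z(\theta)=(\Jhat-J)(\theta)-(\Jhat-J)(\theta^*),\qquad G=\max_{\theta\in\Theta}Z(\theta).
\]
By continuity, the maximum here and the minimum over $\Theta$ below can be taken as a supremum and an infimum over a countable dense set, so they are measurable.

\begin{lemma}[Exponential Moment]\label{lem:main}
Let $(f_\theta)_{\theta\in\Theta}$ be any family of measurable $[0,1]$-valued functions satisfying \eqref{eq:lip}, and let $\lambda=\eps/4$. Then
\[
\E\,e^{\lambda n(G-\eps)}\le V e^{-n\eps^2/16},
\qquad\text{where}\quad
V=\prod_{i=1}^K\Big(1+\frac{2K\gamma_i}{\eps}\Big)^{d_i}.
\]
\end{lemma}

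\begin{proof}
Extend the family to all $u\in\prod_i\R^{d_i}$ by
\[
f_u(x)=\min\Big\{1,\ \min_{\theta\in\Theta}\big[f_\theta(x)+\tfrac12\rho(u,\theta)\big]\Big\}.
\]
This agrees with the given family on $\Theta$ by \eqref{eq:lip}. It lies in $[0,1]$, and it satisfies \eqref{eq:lip} because it is a minimum of functions that do. So $Z$ is defined everywhere, and $|Z(u)-Z(u')|\le\rho(u,u')$.

For fixed $u$, the variable $nZ(u)$ is a sum of $n$ independent copies of $D-\E D$, where $D=f_u(x)-f_{\theta^*}(x)\in[-1,1]$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\begin{equation}\label{eq:fixed}
\E\,e^{\lambda nZ(u)}\le(1+\lambda^2\operatorname{Var}D)^n\le e^{n\lambda^2}.
\end{equation}

Now let $h_i=\eps/(2KL_i)$, and draw each $u_i$ uniformly from the ball of radius $B_i+h_i$ about the origin, independently of each other and of the sample. Given the sample, let $\theta\in\Theta$ attain $G$. With probability $\prod_i\big(h_i/(B_i+h_i)\big)^{d_i}=1/V$, every $u_i$ lies within $h_i$ of $\theta_i$, and then $Z(u)\ge G-\eps/2$. Hence
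\[
e^{\lambda n(G-\eps/2)}\le V\,\E_u\,e^{\lambda nZ(u)}.
\]
Take expectations over the sample, exchange the two expectations, and apply \eqref{eq:fixed}. This gives $\E\,e^{\lambda n(G-\eps)}\le Ve^{n\lambda^2-n\lambda\eps/2}=Ve^{-n\eps^2/16}$.
\end{proof}

\section{Sample Complexity for SARL and MARL}\label{app:proofs}

Take $\theta^*$ to be a maximizer of $J$, which exists by compactness and Lemma~\ref{lem:swap}. Every empirical maximizer has $\Jhat(\hat\theta)\ge\Jhat(\theta^*)$, and therefore
\[
J(\theta^*)-J(\hat\theta)\le Z(\hat\theta)\le G .
\]
For Theorems~\ref{thm:sarl}--\ref{thm:indep} it thus suffices to show $\Pr[G>\eps]\le\delta$.

\subsection{Proof of Theorems~\ref{thm:sarl} and~\ref{thm:dep}}

\begin{proof}
By Markov's inequality and the two lemmas, $\Pr[G>\eps]\le Ve^{-n\eps^2/16}$. This is at most $\delta$ when $n\ge16\eps^{-2}\log(V/\delta)$, which is Theorem~\ref{thm:dep}. Theorem~\ref{thm:sarl} is the case $K=1$.
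\end{proof}

\subsection{Proof of Theorem~\ref{thm:indep}}

\begin{proof}
Lemma~\ref{lem:swap}, applied to $r_i$ with the other parameters held fixed, shows that the one-agent family $(f_{i,\theta_i})_{\theta_i\in\Theta_i}$ satisfies \eqref{eq:lip}. Let $G_i$ be the quantity $G$ for this family and the reference point $\theta_i^*$. By \eqref{eq:indep}, $G=\frac1K\sum_iG_i$. Markov's inequality, convexity of the exponential, and the one-agent case of Lemma~\ref{lem:main} give
\[
\Pr[G>\eps]\le\E\,e^{\lambda n(G-\eps)}
\le\frac1K\sum_{i=1}^K\E\,e^{\lambda n(G_i-\eps)}
\le\Big(1+\frac{2\gamma}{\eps}\Big)^{\tilde d}e^{-n\eps^2/16}\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:align}}

\begin{proof}
Replacing $\overline R$ by $R$ changes each value $J(\theta)$ by at most $\alpha$, and so each regret by at most $2\alpha$. Apply Theorem~\ref{thm:indep} to $\overline R$ with accuracy $\eps-2\alpha$.
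\end{proof}

\section{Additional Discussion}

Nothing in this appendix is used in the proofs of the four theorems.

\subsection{Proof of Proposition~\ref{prop:needed}}

\begin{proof}
Let $K=2m$. Each agent writes one bit and has $\Theta_i=[0,1]$. A prompt is a pair $(j,b)\in[m]\times\{0,1\}$. An agent $i\le m$ writes $1$ with probability $\theta_i$ and has reward $0$. An agent $i>m$ ignores its parameter, copies the bit of agent $j$, and has reward $\mathbf{1}\{y^{(i)}=b\}$. The assumptions hold with $d_i=B_i=T_i=1$ and $\Lstep=2$.

For $\sigma\in\{0,1\}^m$, let the prompt be $(j,\sigma_j)$ with $j$ uniform on $[m]$. The regret of $\theta$ is then $\frac1{2m}\sum_{j\le m}|\theta_j-\sigma_j|$. Choose $\sigma$ uniformly at random. After $n\le m/2=K/4$ prompts, at least $m/2$ of its coordinates are unseen. Given the sample, each of these has $\E|\hat\theta_j-\sigma_j|=1/2$, whatever the learner does. The expected regret is therefore at least $1/8$. A guarantee with $\eps=\delta=1/20$ for every $\sigma$ would bound it by $\eps+\delta=1/10$, a contradiction.
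\end{proof}

\subsection{Two Steps of the Original Proofs}\label{app:steps}

\paragraph{Stagewise maximization.}
The PAC definition of \citet{su2026}, like Definition~\ref{def:pac}, concerns joint empirical maximizers. Their proof of \eqref{eq:sw2} instead fixes the agents one at a time, each maximizing the rewards collected so far, and bounds the total regret by the sum of the stagewise regrets. That inequality can fail. Take $K=2$, and let the first agent write $1$ with probability $\theta_1\in[0,1]$ and $0$ otherwise. With $r_1=(1-y^{(1)})/2$ and $r_2=y^{(1)}$, we have $J=(1+\theta_1)/4$. The stagewise rule picks $\theta_1=0$. Both stagewise regrets are zero, but the total regret is $1/4$ for every $n$.

\paragraph{Simultaneous accuracy.}
Their proof of \eqref{eq:sw3} asserts that all $K$ empirical values are accurate simultaneously, at a sample size independent of $K$. Take $x$ uniform on $\{0,1\}^K$, and let $r_i$ be the $i$-th coordinate of $x$. Each empirical mean equals $1$ with probability $2^{-n}$, independently of the others. So all of them lie within $1/4$ of their expectation $1/2$ with probability at most $(1-2^{-n})^K$, which tends to $0$ as $K\to\infty$. Only the average error needs to be small, and that is what the proof of Theorem~\ref{thm:indep} controls.

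\end{document}
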